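# Smoothed oracle complexity of robust binary optimization with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** A binary program with $n$ variables and budget uncertainty in the objective can be solved by $n+1$ calls to a solver for its nominal problem. For budgets $\Gamma\le n/2$, later general guarantees improve on this only by constant factors, although experiments often need very few calls. We determine the number of calls needed, up to logarithmic factors, when the nominal costs are randomly perturbed while the feasible set and the deviations remain adversarial. We scale the deviations to $[0,1]$ and assume that the solver accepts any linear objective. Under independent Gaussian noise of standard deviation $\sigma\le1$, a deterministic branch and bound algorithm finds an exact optimum of the perturbed instance with $O(\min\{n,(n/(\sigma^2\ln n))^{1/3}\})$ expected calls for every $\Gamma\in[1,n]$. In the worst case over $\Gamma$, this is optimal up to a constant factor among randomized algorithms that access the feasible set only through the solver. For each integer $1\le\Gamma\le n/2$, the complexity is $\min\{n,(n/\sigma^2)^{1/3},\Gamma/\sigma\}$ up to powers of $\ln n$. For independent costs with densities bounded by $\phi\ge1$, it is $\min\{n,\sqrt{\phi n}\}$ in the same sense. Without noise, the algorithm makes $O(\ln n)$ calls on every instance, on average over $\Gamma=1,\dots,n$. A weaker form of the Gaussian upper bound extends to a single uncertain constraint whose coefficients and right-hand side are perturbed.

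**Keywords** Robust optimization · Combinatorial optimization · Branch and bound · Smoothed analysis · Oracle complexity

**Mathematics Subject Classification** 90C17 · 90C27 · 90C57 · 68Q25

## 1 Introduction

Budget uncertainty, introduced by Bertsimas and Sim [3, 4], owes much of its success to the fact that a solver for a nominal binary problem can also solve its robust counterpart. The price is that the solver is called a linear number of times. This paper asks how much of that price has to be paid on instances whose costs have not been tuned precisely by an adversary.

Let $n\ge2$, $[n]=\{1,\dots,n\}$, and $\emptyset\ne\mathcal X\subseteq\{0,1\}^n$. A *nominal problem* has the form $\min\{w^Tx \mid x\in\mathcal X\}$. We assume an *oracle* that returns an optimal solution for any $w\in\mathbb R^n$. Given nominal costs $c\in\mathbb R^n$, deviations $\hat c\in\mathbb R^n_{\ge0}$, and a budget $\Gamma\in[1,n]$, the robust problem is

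$$
\text{ROB}\qquad v^*=\min_{x\in\mathcal X}f(x),\qquad f(x)=c^Tx+\max\Big\{\sum_{i=1}^n\hat c_iu_ix_i \;\Big|\; u\in[0,1]^n,\ \sum_{i=1}^nu_i\le\Gamma\Big\}.
$$

After sorting and scaling, we have $0=\hat c_0\le\hat c_1\le\dots\le\hat c_n\le1$. Dualizing the budget constraint gives a single variable $z$, which can be restricted to the values $\hat c_0,\dots,\hat c_n$. This yields the identity of Bertsimas and Sim [3],

$$
f(x)=\min_{0\le k\le n}f_k(x),\qquad f_k(x)=\Gamma\hat c_k+c^Tx+\sum_{i>k}(\hat c_i-\hat c_k)x_i\qquad\text{for }x\in\{0,1\}^n. \tag{1}
$$

Each value $v_k=\min_{x\in\mathcal X}f_k(x)$ costs one oracle call, and $v^*=\min_kv_k$.

Two lines of work reduce these $n+1$ calls. The first discards indices $k$ in advance. For integer $\Gamma$, Park and Lee [13] and Álvarez-Miranda et al. [1] save about $\Gamma$ calls, and Lee and Kwon [11] show that $\lceil(n-\Gamma)/2\rceil+1$ calls suffice. The second discards indices during the search. Hansknecht et al. [9] do so by divide and conquer. Büsing, Gersing and Koster [5] branch on $z$ and introduce stronger bounds as well as *optimality-cuts*. Their version of divide and conquer solves knapsack instances with a million items using 25.3 subproblems on average. We are not aware of a sublinear guarantee for an exact method on general feasible sets with distinct deviations, even for random costs.

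We study the question by smoothed analysis. An adversary fixes $\mathcal X$, $\hat c$, $\Gamma$, and a distribution for $c$. Then $c$ is drawn, and the algorithm receives $c$, $\hat c$, and $\Gamma$ and has to solve the resulting instance exactly. We use the two standard models.

- In the *Gaussian model* of Spielman and Teng [14], $c=\bar c+\xi$. The vector $\bar c\in\mathbb R^n$ is arbitrary, and the $\xi_i$ are independent $N(0,\sigma^2)$ variables with $0<\sigma\le1$.
- In the *density model* of Beier and Vöcking [2], the $c_i$ are independent and have arbitrary densities bounded by $\phi\ge1$.

Because of our scaling, the noise is measured against the largest deviation. It may be arbitrarily small compared with the costs themselves.

We prove four results. All upper bounds come from one deterministic algorithm, which does not need to know the distribution.

- In the Gaussian model, the algorithm makes $O(\min\{n,(n/(\sigma^2\ln n))^{1/3}\})$ expected calls. For the worst budget, no oracle algorithm improves on this by more than a constant factor. For each integer $\Gamma\le n/2$, the optimal number of calls is $\min\{n,(n/\sigma^2)^{1/3},\Gamma/\sigma\}$ up to powers of $\ln n$ (Theorems 2 and 4).
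- In the density model, for each integer $\Gamma\le n/2$, the optimal number of calls is $\min\{n,\sqrt{\phi n}\}$ up to a factor $O(\ln^{3/2}n)$ (Theorems 3 and 4).
- On every instance, without noise, the algorithm makes $O(\ln n)$ calls on average over $\Gamma\in[n]$ (Theorem 1).
- For one uncertain constraint with Gaussian noise of fixed size on its coefficients and right-hand side, sublinearly many nominal problems, each containing one certain version of that constraint, suffice in expectation (Theorem 5).

For fixed $\sigma$, the overhead of robustness thus drops from order $n$ to less than $n^{1/3}$, and to a power of $\ln n$ if $\Gamma$ is also fixed. For example, robust shortest paths in acyclic digraphs with $n$ arcs then take $O(n^{4/3})$ expected arithmetic operations instead of $O(n^2)$.

Several ingredients have precedents. Our dual bounds are Lagrangian relaxations of the optimality-cuts in [5]. Dey et al. [7] bound branch and bound trees for random integer programs through nearly optimal solutions. Lemma 6 is a variant of the isolation and winner gap arguments of [2, 12], and Friedlander [8] analyzes related stability radii under Gaussian noise. Our lower bounds use the idea of hiding sets from Kaibel and Weltge [10], and one of them imitates Derrida's random energy model [6].

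**Outline** Section 2 presents the algorithm, and Sect. 3 describes the nodes on which it branches. Sections 4 and 5 count these nodes in the two models. Section 6 proves the lower bounds, and Sect. 7 treats an uncertain constraint.

## 2 Branch and bound with dualized optimality-cuts

For $S\subseteq[n]$, let $x(S)=\sum_{i\in S}x_i$, and let $\mathbf 1_S$ be the incidence vector of $S$. A *node* is a pair $(a,b)$ of integers with $0\le a$ and $a+2\le b\le n$. For a given node, we write

$$
I=\{a+1,\dots,b-1\},\quad S^+=\{a+1,\dots,n\},\quad S^-=\{b,\dots,n\},\quad t=|I|,\quad \ell=\hat c_b-\hat c_a .
$$

We call $I$ the *interior* of the node. The root is $(0,n)$. The children of $(a,b)$ are those of $(a,k)$ and $(k,b)$ that are nodes, where $k=\lfloor(a+b)/2\rfloor$. This defines a fixed tree with $n-1$ nodes. The nodes on level $h\ge0$ have disjoint interiors and satisfy

$$
\text{number of nodes}\le2^h,\qquad t<n/2^h\ \text{ for each node},\qquad \sum_{\text{nodes}}\ell\le1. \tag{2}
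$$

In particular, there are at most $L=\lceil\log_2(n+1)\rceil$ levels.

If a best value of $z$ for a solution $x$ lies strictly between $\hat c_a$ and $\hat c_b$, then $x(S^-)\le\Gamma\le x(S^+)$. Inequalities of this kind are added as cuts in [5]. To keep the subproblems nominal, we instead move each inequality into the objective with multiplier $\ell$. This gives the affine functions

$$
\begin{aligned}
f^-(x)&=f_b(x)+\ell\,\big(x(S^-)-\Gamma\big)=f_a(x)-\sum_{i\in I}(\hat c_i-\hat c_a)x_i,\\
f^+(x)&=f_a(x)+\ell\,\big(\Gamma-x(S^+)\big)=f_b(x)-\sum_{i\in I}(\hat c_b-\hat c_i)x_i .
\end{aligned} \tag{3}
$$

The second equality in each line follows by substituting (1). The *bound* of the node is

$$
\beta=\max\Big\{\min_{x\in\mathcal X}f^-(x),\ \min_{x\in\mathcal X}f^+(x)\Big\},
$$

and computing it takes two calls.

**Lemma 1** *For every node and every $k\in I$, we have $v_k\ge\min\{v_a,v_b,\beta\}$.*

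*Proof* For every $x\in\mathcal X$,

$$
\begin{aligned}
f_k(x)&=f_b(x)+(\hat c_b-\hat c_k)\big(x(S^-)-\Gamma\big)+\sum_{k<i<b}(\hat c_i-\hat c_k)x_i,\\
f_k(x)&=f_a(x)+(\hat c_k-\hat c_a)\big(\Gamma-x(S^+)\big)+\sum_{a<i\le k}(\hat c_k-\hat c_i)x_i .
\end{aligned}
$$

Both sums are nonnegative, and both multipliers lie in $[0,\ell]$. Therefore

$$
f_k(x)\ge\min\{f_b(x),f^-(x)\}\qquad\text{and}\qquad f_k(x)\ge\min\{f_a(x),f^+(x)\}. \tag{4}
$$

Minimizing over $\mathcal X$ proves the claim. □

Algorithm 1 is a best-bound search with these bounds. It evaluates $f$ at *every* solution that the oracle returns, including those found while computing bounds. The best one so far is the incumbent $\bar x$, with value $\bar v$. Ties are broken by any fixed rule.

> **Algorithm 1: Branch and bound over nominal problems**
>
> 1. Minimize $f_0$ and $f_n$. Compute the bound of the root and make the root active.
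> 2. While some active node has $\beta<\bar v$:
>    - Remove an active node $(a,b)$ with minimum bound.
>    - Minimize $f_k$ for $k=\lfloor(a+b)/2\rfloor$.
>    - Compute the bounds of the children of $(a,b)$ and make them active.
> 3. Return $\bar x$.

A node removed in Step 2 is called *branched*.

**Proposition 1** *Algorithm 1 returns an optimal solution. If it branches $N$ nodes, it makes at most $4+5N\le5n$ calls. Every branched node satisfies $\beta\le v^*$.*

*Proof* The number of calls is immediate. Suppose that $\bar v>v^*$ when the loop condition is tested. By (1), we have $\bar v\le v_k$ whenever $f_k$ has been minimized. An index $k$ with $v_k=v^*$ has therefore not been treated yet, and lies in the interior of an active node $(a,b)$. Since $v_a,v_b\ge\bar v>v_k$, Lemma 1 gives $\beta\le v^*$ for this node. Thus the algorithm continues and selects a node with bound at most $v^*$. If instead $\bar v=v^*$, every selected node has $\beta<v^*$. □

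After sorting, the work outside the oracle is $O(n)$ per call. It remains to count the branched nodes.

## 3 Structural properties of branched nodes

A node is branched only if there are nearly optimal solutions on both sides of the budget. We call a node *critical* for $c$ if $\ell>0$ and there are $x^-,x^+\in\mathcal X$ with

$$
x^-(S^-)<\Gamma<x^+(S^+)\qquad\text{and}\qquad f(x^\pm)\le v^*+\ell\,x^\pm(I). \tag{5}
$$

**Lemma 2** *Every branched node is critical. Moreover, $x^-$ can be chosen such that $x^-(I)\ge1$ and $f(x^-)\le v^*+\Gamma\ell$.*

*Proof* Let $x^\pm$ be the minimizers of $f^\pm$ returned by the oracle. They have been evaluated when the node is branched, so

$$
f^\pm(x^\pm)\le\beta<\bar v\le f(x^\pm)\le\min\{f_a(x^\pm),f_b(x^\pm)\}.
$$

Comparing with (3) gives $\ell>0$, $x^-(S^-)<\Gamma<x^+(S^+)$, and $x^-(I)\ge1$. Equations (1) and (3) also give $f(x)\le f^\pm(x)+\ell\,x(I)$ and $f(x)\le f^-(x)+\Gamma\ell$ for all $x\in\mathcal X$. The remaining claims follow from $f^\pm(x^\pm)\le\beta\le v^*$. □

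Before introducing noise, we show that no instance is hard for many budgets at once.

**Theorem 1** *Fix any $\mathcal X$, $c$, and $\hat c$, and let $T(\Gamma)$ be the number of calls of Algorithm 1 for budget $\Gamma$. Then $\frac1n\sum_{\Gamma=1}^nT(\Gamma)\le4+5L$.*

*Proof* A branched node has $\ell>0$ and $\beta<\min\{v_a,v_b\}$. By (3),

$$
\beta\ge v_a-\sum_{i\in I}(\hat c_i-\hat c_a)\qquad\text{and}\qquad\beta\ge v_b-\sum_{i\in I}(\hat c_b-\hat c_i).
$$

It follows that

$$
-\sum_{i\in I}(\hat c_i-\hat c_a)<v_b-v_a<\sum_{i\in I}(\hat c_b-\hat c_i).
$$

This is an open interval of length $t\ell$ that does not depend on $\Gamma$. The number $v_b-v_a-\Gamma\ell$ does not depend on $\Gamma$ either. Hence the node is branched for at most $t$ integer budgets. The values $t$ sum to at most $n$ on each level, so at most $nL$ branchings occur over all budgets. □

For a fixed budget, we classify the nodes relative to a reference solution $y\in\{0,1\}^n$ and a parameter $\tau\ge1$. A node is

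- *high* for $y$ if $\Gamma-y(S^+)\ge\tau\,y(I)$,
- *low* for $y$ if $y(S^-)-\Gamma\ge\tau\,y(I)$,
- *close* to $y$ if it is neither high nor low.

We will charge critical nodes that are not close to an optimal solution to unlikely events. The close nodes can be counted deterministically.

**Lemma 3** *For every $y\in\{0,1\}^n$ and $\tau\ge1$, each level contains at most $5\tau L$ nodes that are close to $y$.*

*Proof* If one node precedes another on the same level, then the set $S^-$ of the first contains the set $S^+$ of the second. Hence at most one node on the level satisfies $y(S^-)<\Gamma<y(S^+)$.

Consider the close nodes with $M=\Gamma-y(S^+)\ge0$, from left to right. Each has $\tau\,y(I)>M$. Thus $y(I)\ge1$ and $(\tau+1)\,y(I)\ge M+1$, which implies

$$
M+y(I)+1\ge\Big(1+\frac1{\tau+1}\Big)(M+1)\ge2^{1/(\tau+1)}(M+1).
$$

The value of $M$ at the next such node is at least $M+y(I)$, and we always have $M+y(I)=\Gamma-y(S^-)\le n$. There are therefore at most $(\tau+1)L$ such nodes.

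The same argument applies from right to left to the close nodes with $M=y(S^-)-\Gamma\ge0$, where $M+y(I)=y(S^+)-\Gamma\le n$. The total is at most $2(\tau+1)L+1\le5\tau L$. □

## 4 Upper bounds for Gaussian perturbations

From now on, let

$$
R=\frac n{\sigma^2}\qquad\text{and}\qquad\Psi=\min\Big\{n,\Big(\frac R{\ln n}\Big)^{1/3}\Big\}.
$$

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 2** *In the Gaussian model, for every $\Gamma\in[1,n]$, the expected number of calls of Algorithm 1 is*

$$
O\Big(\min\Big\{\Psi,\ \frac\Gamma\sigma\ln^{3/2}n\Big\}\Big).
$$

To see where the exponent comes from, consider a level with $m$ nodes and evenly spaced deviations. By (3), a bounding problem differs from $f_a$ or $f_b$ in about $n/m$ coefficients, each by at most about $1/m$. This change has Euclidean length at most about $\sqrt{n/m^3}$, so it is hard to distinguish from the noise once $m^3$ exceeds $R$.

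The proof uses two lemmas. The first is a standard change of measure. For $\rho>0$, let $\Lambda(\rho)=\exp(\rho\sqrt{2\ln n}+\rho^2/2)$.

**Lemma 4** *Let $c$ be a Gaussian vector with independent coordinates of variance $\sigma^2$, and let $u$ be a fixed vector with $\|u\|_2\le\rho\sigma$. Every measurable set $E$ satisfies*

$$
\Pr[c-u\in E]\le\Lambda(\rho)\Pr[c\in E]+1/n .
$$

*Proof* Let $s=\|u\|_2/\sigma$, and consider the density of $c-u$ divided by the density of $c$. At the random point $c-u$, the logarithm of this ratio is distributed as $sG+s^2/2$ with $G$ standard normal. It exceeds $\ln\Lambda(\rho)$ with probability at most $\Pr[G>\sqrt{2\ln n}]\le1/n$. The part of $E$ on which the ratio is at most $\Lambda(\rho)$ contributes at most $\Lambda(\rho)\Pr[c\in E]$. □

The second lemma shows that, at a critical node, a small change of the costs moves the optimum towards the node.

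**Lemma 5** *Let a node be critical for $c$, and let $\mu\ge\ell/\tau$. The node is not high for any optimal solution with respect to the costs $c-\ell\mathbf 1_I-\mu\mathbf 1_{S^+}$. It is not low for any optimal solution with respect to the costs $c-\ell\mathbf 1_I+\mu\mathbf 1_{S^-}$.*

*Proof* Let $f$ and $v^*$ refer to $c$. If $y$ is optimal for the first cost vector, then (5) gives

$$
f(y)-\ell\,y(I)-\mu\,y(S^+)\le f(x^+)-\ell\,x^+(I)-\mu\,x^+(S^+)<v^*-\mu\Gamma\le f(y)-\mu\Gamma .
$$

Hence $\Gamma-y(S^+)<(\ell/\mu)\,y(I)\le\tau\,y(I)$. If $y$ is optimal for the second cost vector, then

$$
f(y)-\ell\,y(I)+\mu\,y(S^-)\le f(x^-)-\ell\,x^-(I)+\mu\,x^-(S^-)<f(y)+\mu\Gamma ,
$$

and so $y(S^-)-\Gamma<\tau\,y(I)$. □

**Proposition 2** *In the Gaussian model, for every $\rho>0$, the expected number of critical nodes is at most*

$$
6\,(R/\rho^2)^{1/3}+6\,\Lambda(\rho)\,R^{1/4}L^2+1 .
$$

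*Proof* Call a node *heavy* if $\ell\sqrt t>\rho\sigma$, and let $D=(R/\rho^2)^{1/3}$. By (2), level $h$ contains at most $\min\{2^h,\,D^{3/2}2^{-h/2}\}$ heavy nodes. We sum the first term over the levels with $2^h\le D$ and the second over the other levels. This gives at most $6D$ heavy nodes in total.

Now fix a node that is not heavy, and set $\tau=R^{1/4}\ge1$. Let $C$ be the set of cost vectors for which the node is critical, and let $C'=C-\ell\mathbf 1_I$. Since $\|\ell\mathbf 1_I\|_2\le\rho\sigma$, Lemma 4 yields

$$
\Pr[c\in C]=\Pr[c-\ell\mathbf 1_I\in C']\le\Lambda(\rho)\Pr[c\in C']+1/n . \tag{6}
$$

For any cost vector $c'$, let $x^*(c')$ be the lexicographically first optimal solution of ROB. Let $C'_{\rm high}$ consist of the $c'\in C'$ such that the node is high for $x^*(c')$, and define $C'_{\rm low}$ analogously. All of these sets are finite Boolean combinations of halfspaces, and hence measurable.

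Suppose that $c'$ and $c'-\mu\mathbf 1_{S^+}$ both lie in $C'_{\rm high}$, with $\mu\ge0$. The node is critical for $c'+\ell\mathbf 1_I$, so Lemma 5 implies $\mu<\ell/\tau$. Thus every line in direction $\mathbf 1_{S^+}$ meets $C'_{\rm high}$ in a set of diameter at most $\ell\sqrt n/\tau$. The component of $c$ in this direction is independent of the orthogonal component and has density at most $1/(\sigma\sqrt{2\pi})$. Therefore

$$
\Pr[c\in C'_{\rm high}]\le\frac{\ell\sqrt R}{2\tau}.
$$

Lines in direction $\mathbf 1_{S^-}$ give the same bound for $C'_{\rm low}$. We obtain

$$
\Pr[c\in C']\le\Pr[\text{the node is close to }x^*(c)]+\frac{\ell\sqrt R}{\tau}. \tag{7}
$$

The solution $x^*(c)$ in (7) is the same for all nodes. By Lemma 3 and (2), the right-hand sides therefore sum to at most $5\tau L+\sqrt R/\tau\le6R^{1/4}L$ over one level. Summing (6) over at most $L$ levels and fewer than $n$ nodes completes the proof. □

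*Proof of Theorem 2* By Proposition 1, it suffices to bound the expected number of branched nodes, which is always less than $n$.

Apply Lemma 2 and Proposition 2 with $\rho=\sqrt{\ln n}/20$. Then $\Lambda(\rho)=n^{\sqrt2/20+1/800}\le n^{1/13}$. Since $R\ge n$, we have

$$
\Lambda(\rho)R^{1/4}L^2\le R^{1/3}\,n^{1/13-1/12}L^2=O\big((R/\ln n)^{1/3}\big).
$$

This proves the bound $O(\Psi)$.

For the second bound, let $\delta=\sigma/(3\sqrt{2\ln n})$. Call a solution $x\in\mathcal X$ *good* if $f(x)\le v^*+\delta$. Call an index $i$ *exposed* if some good $x$ has $x_i=1$ and $\sum_{j>i}x_j<\Gamma$. Call it *pinned* if it is exposed and every good solution has $x_i=1$. There are at most $\lceil\Gamma\rceil$ pinned indices, because a solution that exposes the smallest one contains all the others.

Suppose that $x$ exposes $i$, and lower $c_i$ by $3\delta$. The new value of $x$ is at most $v^*-2\delta$, so the new optimal value lies in $[v^*-3\delta,\,v^*-2\delta]$. Hence $x$ remains good. Solutions without $i$ still have value at least $v^*$ and are not good. Thus $i$ is pinned for the costs $c-3\delta\mathbf 1_{\{i\}}$. Since $\Lambda(1/\sqrt{2\ln n})<4$, Lemma 4 gives

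$$
\Pr[i\text{ is exposed}]\le4\Pr[i\text{ is pinned}]+1/n .
$$

The expected number of exposed indices is therefore at most $4\lceil\Gamma\rceil+1$.

By (2), each level contains at most $\Gamma/\delta$ nodes with $\Gamma\ell>\delta$. At any other branched node, the solution $x^-$ from Lemma 2 is good. Its largest index in $I$ exists, and it is exposed because $x^-(S^-)<\Gamma$. The interiors on a level are disjoint, so the expected number of branched nodes is at most

$$
L\big(\Gamma/\delta+4\lceil\Gamma\rceil+1\big)=O\big(\Gamma\sigma^{-1}\ln^{3/2}n\big). \qquad\square
$$

The choice $\rho=\sqrt{\ln n}/20$ gives the exact asymptotic order, but with a very large constant. Choosing $\rho=1/\sqrt{2\ln n}$ in Proposition 2 gives the explicit bound $8(R\ln n)^{1/3}+24R^{1/4}L^2+1$ on the expected number of branched nodes.

## 5 Upper bounds for bounded densities

Lemma 4 has no equally strong counterpart for general densities. The algorithm nevertheless remains sublinear for fixed $\phi$, with a larger exponent.

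**Theorem 3** *In the density model, for every $\Gamma\in[1,n]$, the expected number of calls of Algorithm 1 is at most $\min\{5n,\ 4+55\sqrt{\phi n}\,L^{3/2}\}$.*

We replace the change of measure by a stability property. For $S\subseteq[n]$ and $\lambda\ge0$, call $c$ *$(S,\lambda)$-stable* if some $y\in\mathcal X$ satisfies

$$
f(x)-f(y)>\lambda\sum_{i\in S}|x_i-y_i|\qquad\text{for all }x\in\mathcal X\setminus\{y\}. \tag{8}
$$

Such a $y$ is the unique optimal solution.

**Lemma 6** *In the density model, $c$ fails to be $(S,\lambda)$-stable with probability at most $2\phi\lambda|S|$.*

*Proof* Ties between solutions occur only on finitely many hyperplanes, so the claim holds for $S=\emptyset$. We show that adding an index $i\notin S$ to $S$ decreases the probability of stability by at most $2\phi\lambda$.

Fix all costs except $c_i$. Let $J_y$ be the set of values of $c_i$ for which $y$ satisfies (8) with the set $S$. These sets are pairwise disjoint.

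Suppose that $y_i=1$. The inequalities in (8) with $x_i=1$ do not involve $c_i$ and are unchanged when $i$ is added to $S$. Those with $x_i=0$ are upper bounds on $c_i$, and each of them decreases by $\lambda$. Thus $J_y$ is empty or unbounded below, and it loses at most an interval of length $\lambda$. By disjointness, $J_y$ is nonempty for at most one $y$ with $y_i=1$.

The case $y_i=0$ is symmetric. Stability is therefore lost on at most two intervals of length $\lambda$, which have probability at most $2\phi\lambda$. □

*Proof of Theorem 3* Let $x^*$ be the optimal solution, which is almost surely unique, and let $\tau=\sqrt{\phi n/L}\ge1$. We count the critical nodes on level $h$ in three groups.

The first group consists of the nodes for which $c$ is not $(I,2\ell)$-stable. By Lemma 6 and (2), its expected size is at most $\min\{2^h,4\phi n/2^h\}\le2\sqrt{\phi n}$.

The second group consists of the nodes that are close to $x^*$. By Lemma 3, its size is at most $5\tau L$.

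Consider a critical node in neither group, and let $x\in\{x^-,x^+\}$. By (5) and stability,

$$
f(x)-v^*\le\ell\,x^*(I)+\ell\sum_{i\in I}|x_i-x_i^*|\le\ell\,x^*(I)+\tfrac12\big(f(x)-v^*\big).
$$

Hence $f(x)-v^*\le2\ell\,x^*(I)$. If the node is high for $x^*$, we choose $x=x^+$ and obtain

$$
\|x-x^*\|_1\ge x(S^+)-x^*(S^+)>\Gamma-x^*(S^+)\ge\tau\,x^*(I).
$$

If it is low, we choose $x=x^-$ and obtain the same bound from $S^-$. In both cases, $x\ne x^*$ and $f(x)-v^*\le(2\ell/\tau)\|x-x^*\|_1$. So $c$ is not $([n],2\ell/\tau)$-stable, which has probability at most $4\phi n\ell/\tau$. By (2), the third group has expected size at most $4\phi n/\tau$.

The three groups contribute at most $11\sqrt{\phi nL}$ per level in expectation. Lemma 2 and Proposition 1 complete the proof. □

## 6 Lower bounds for all oracle algorithms

We now show that both exponents are optimal. An *oracle algorithm* accesses $\mathcal X$ only through the oracle, which we let break ties lexicographically. It may be randomized, know the distribution of $c$, choose arbitrary objectives adaptively, and use unlimited computation. For every choice of the adversary, it must return an optimal solution with probability at least $2/3$, taken over $c$ and its own random choices.

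**Theorem 4** *Let $\Gamma$ be an integer with $1\le\Gamma\le n/2$. For every oracle algorithm, the adversary can force an expected number of calls of*

*(a) $\Omega(\Psi)$ in the Gaussian model, provided that $\Gamma\ge n/\Psi$;*

*(b) $\Omega(\min\{\Psi,\Gamma/\sigma\}/\ln n)$ in the Gaussian model;*

*(c) $\Omega(\min\{n,\sqrt{\phi n}\})$ in the density model.*

A constant lower bound always holds. Indeed, suppose that an algorithm makes no call with probability $\pi$. Its success probabilities on $\mathcal X=\{0\}$ and $\mathcal X=\{\mathbf 1_{\{1\}}\}$ then average at most $1-\pi/2$, so $\pi\le2/3$. It thus suffices to prove the theorem when the parameter $m$ chosen below is at least $4$. Together with part (a) for $\Gamma=\lfloor n/2\rfloor$, this remark also shows that the bound $O(\Psi)$ is tight in the worst case over $\Gamma$.

All three parts use one construction, with integers $m\ge4$ and $1\le B\le\min\{\Gamma,p\}$ such that $2mp\le n/2$. In particular, $n\ge16$. We call indices *items* and disregard their order when describing the instance.

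There are $2m$ disjoint groups $U_1,\dots,U_m,V_1,\dots,V_m$ of $p$ items each. An item $i\in U_k\cup V_k$ has deviation $k/m$ and cost $(1-k/m)/2+\xi_i$, where $\xi_i$ is the noise. Another $\Gamma-B$ items have deviation $1$ and belong to every solution. The remaining items have deviation $0$ and belong to no solution. Items outside the groups have cost $\xi_i$.

Each group $W$ comes with a nonempty family $\mathcal F(W)$ of $B$-element subsets. These families may be random, but they are independent of $\xi$. Let $\mathcal X_{kl}$ contain the solutions that consist of the $\Gamma-B$ mandatory items, a set $A\in\mathcal F(U_k)$, and a set $A'\in\mathcal F(V_l)$. In the worst scenario, the mandatory items and the set with the larger deviation deviate. The robust cost of such a solution is therefore

$$
C_0+\frac{B\,|k-l|}{2m}+\xi(A)+\xi(A'), \tag{9}
$$

where $C_0$ is the same for all solutions. For $J\in[m]$, define

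$$
\mathcal X^0=\bigcup_{k\ne l}\mathcal X_{kl},\qquad \mathcal X^J=\mathcal X^0\cup\mathcal X_{JJ},\qquad \alpha(W)=\min_{A\in\mathcal F(W)}\xi(A).
$$

By (9), all optimal solutions over $\mathcal X^J$ lie in $\mathcal X_{JJ}$ whenever

$$
\alpha(U_J)+\alpha(V_J)-2\min_W\alpha(W)<\frac B{2m}. \tag{10}
$$

**Lemma 7** *Suppose that, for each $J\in[m]$, inequality (10) holds with probability at least $9/10$. Then every oracle algorithm makes at least $m/25$ expected calls on $\mathcal X^J$, for some $J$ and some fixed choice of the families.*

*Proof* Say that an objective $w$ *reveals* $J$ if the oracles for $\mathcal X^0$ and $\mathcal X^J$ answer it differently. We claim that $w$ reveals at most one index. Lexicographic tie-breaking amounts to a small perturbation of $w$, so we may assume that all binary vectors have distinct values. If $w$ reveals $J$, the answer over $\mathcal X^J$ lies in $\mathcal X_{JJ}$ and uses some $A\in\mathcal F(U_J)$. Replacing $A$ by any member of $\mathcal F(U_k)$ with $k\ne J$ gives a solution in $\mathcal X^0$. Hence $A$ is strictly cheaper under $w$ than all such members, which is possible for only one $J$.

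Now draw $J$ uniformly and independently of everything else. The data $c$, $\hat c$, $\Gamma$ and the distribution of $c$ do not depend on $J$. Fix the noise, the families, and the random choices of the algorithm. Let $Q=\lfloor m/4\rfloor$, and run the algorithm with the oracle for $\mathcal X^0$ until it stops or is about to make its $Q$-th call. Mark each revealed index. If the algorithm stops with an output in some $\mathcal X_{kk}$, mark $k$ as well. At most $Q$ indices are marked, so $J$ is marked with probability at most $1/4$.

If $J$ is unmarked, the run on $\mathcal X^J$ agrees with this run. If (10) also holds, the algorithm either fails or makes at least $Q$ calls. It therefore makes at least $Q$ calls with probability at least $\frac23-\frac14-\frac1{10}>\frac3{10}$. Since $Q\ge m/7$, the expected number of calls is at least $m/25$. By averaging, this also holds for some fixed $J$ and fixed families. □

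For small budgets, we need families whose minimum $\alpha(W)$ fluctuates much less than the noise $\sigma\sqrt B$ of a single member. The following lemma provides them and is proved in Appendix A.

**Lemma 8** *There is an absolute integer constant $K\ge1$ with the following property. For every integer $B\ge1$, there is a random family $\mathcal F$ of $B$-element subsets of $[KB^2]$ such that, for an independent standard Gaussian vector $g$, the maximum $Z=\max_{A\in\mathcal F}g(A)$ satisfies*

$$
\Pr[Z<B]\le1/40\qquad\text{and}\qquad\Pr[Z\ge B+s]\le201\,e^{-s}\quad\text{for all }s\ge0 .
$$

*Proof of Theorem 4* In each case, we verify the hypothesis of Lemma 7.

(a) Let $m=\lfloor\Psi/32\rfloor$, $p=B=\lceil\sigma^2\Psi^2\ln n\rceil$, and $\mathcal F(W)=\{W\}$. Since $\sigma^2\Psi^3\ln n\le n$, we have $B\le\lceil n/\Psi\rceil\le\min\{\Gamma,2n/\Psi\}$, and hence $2mp\le n/2$.

Each $\alpha(W)$ is an $N(0,B\sigma^2)$ variable. With probability at least $1-2m\cdot2n^{-2}\ge9/10$, all of them have absolute value at most $2\sigma\sqrt{B\ln n}$. The left-hand side of (10) is then at most

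$$
8\sigma\sqrt{B\ln n}\le8B/\Psi\le B/(4m).
$$

(b) Let $H=\min\{\Psi,\Gamma/\sigma\}$, $B=\lceil\sigma H\rceil\le\Gamma$, $p=KB^2$, and $m=\lfloor H/(16K\ln n)\rfloor$. From $m\ge4$ we get $\ln n\ge1$. Using $H\le n$ and $\sigma^2H^3\le n$, we obtain

$$
2mp\le\tfrac18H\max\{1,4\sigma^2H^2\}\le n/2 .
$$

Use the family of Lemma 8 in every group, with $g=-\xi/\sigma$ and $s=4\ln n$. With probability at least $1-\frac2{40}-402\,m\,n^{-4}\ge\frac9{10}$, both $\alpha(U_J)$ and $\alpha(V_J)$ are at most $-\sigma B$, and every $\alpha(W)$ exceeds $-\sigma(B+s)$. The left-hand side of (10) is then less than

$$
8\sigma\ln n\le\frac{8B\ln n}{H}\le\frac B{2m}.
$$

(c) Let $B=1$, $m=\lfloor\min\{n,\sqrt{\phi n}\}/10\rfloor$, and $p=\lfloor12m/\phi\rfloor+1$. Then $2mp\le24m^2/\phi+2m\le n/2$. Let $\mathcal F(W)$ contain all singletons of $W$, and let each $\xi_i$ be uniform on $[0,1/\phi]$.

Every $\alpha(W)$ is nonnegative and exceeds $3/(\phi p)$ with probability at most $e^{-3}<1/20$. With probability at least $9/10$, the left-hand side of (10) is thus at most $6/(\phi p)<1/(2m)$. □

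## 7 Extension to an uncertain constraint

Büsing et al. [5] point out that their estimators do not transfer to uncertain constraints, because changing $z$ can destroy feasibility. The inequalities (4) hold for each solution separately, so they do transfer.

Let $\mathcal X$ carry a fixed total order $\prec$, for example that of a certain objective function with lexicographic tie-breaking. We seek the first $x\in\mathcal X$ that satisfies the robust constraint $f(x)\le r$. The oracle now returns the first $x\in\mathcal X$ that satisfies a given linear inequality. If there is none, it returns a symbol $\top$, which we place after all elements of $\mathcal X$.

Algorithm 1 applies with values replaced by positions in this order. That is, $v_k$ is the answer for the inequality $f_k(x)\le r$, and $\beta$ is the later of the answers for $f^-(x)\le r$ and $f^+(x)\le r$. The incumbent $\bar v$ is the $\prec$-first returned solution with $f(x)\le r$, and is initially $\top$. By (1), the desired answer is $v^*=\min_kv_k$.

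**Theorem 5** *This version of Algorithm 1 always returns $v^*$. If $c_1,\dots,c_n$ and $r$ are independent Gaussian variables with arbitrary means and standard deviation $0<\sigma\le1$, its expected number of calls is*

$$
O\left(\Big(\frac{n\ln n}{\sigma^2}\Big)^{1/3}+\Big(\frac{n+\Gamma^2}{\sigma^2}\Big)^{1/4}\ln^2n\right).
$$

*Proof* The inequalities (4) imply Lemma 1 for the order $\prec$. Proposition 1 then follows with the same proof.

At a branched node, we have $\beta\prec\bar v$ and $\beta\preceq v^*$. The two answers $x^\pm$ are therefore solutions. They violate the robust constraint, since they precede the incumbent, and so $x^\pm\prec v^*$. From $f^\pm(x^\pm)\le r<f(x^\pm)$, together with (1) and (3), we obtain

$$
\ell>0,\qquad x^\pm\prec v^*,\qquad x^-(S^-)<\Gamma<x^+(S^+),\qquad f(x^\pm)-\ell\,x^\pm(I)\le r .
$$

Call a node critical for $(c,r)$ if solutions with these properties exist.

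We next prove the analogue of Lemma 5. For $\mu\ge0$, consider the data $(c-\ell\mathbf 1_I-\mu\mathbf 1_{S^+},\ r-\mu\Gamma)$. In terms of the original $f$ and $r$, the robust constraint becomes

$$
f(x)-\ell\,x(I)+\mu\big(\Gamma-x(S^+)\big)\le r .
$$

The solution $x^+$ satisfies it, so the new optimum $y$ exists and $y\preceq x^+\prec v^*$. Thus $f(y)>r$, which implies $\mu(\Gamma-y(S^+))<\ell\,y(I)$. If $\mu\ge\ell/\tau$, the node is not high for $y$. In the same way, $x^-$ shows that the node is not low for the optimum with respect to $(c-\ell\mathbf 1_I+\mu\mathbf 1_{S^-},\ r+\mu\Gamma)$.

We can now repeat the proof of Proposition 2 for the Gaussian vector $(c,r)\in\mathbb R^{n+1}$. The shift in (6) is $(\ell\mathbf 1_I,0)$ and has the same length as before. The case $\mu=0$ above shows that an optimum exists at every point of $C'$. The lines now have directions $(\mathbf 1_{S^\pm},\Gamma)$, of length at most $\sqrt{n+\Gamma^2}$. So $R$ is replaced by $R'=(n+\Gamma^2)/\sigma^2$ in (7) and in the choice of $\tau$. The expected number of critical nodes is at most

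$$
6(R/\rho^2)^{1/3}+6\Lambda(\rho)(R')^{1/4}L^2+1,
$$

and choosing $\rho=1/\sqrt{2\ln n}$ proves the theorem. □

For fixed $\sigma$ and up to logarithmic factors, this gives $n^{1/3}$ calls if $\Gamma\le n^{2/3}$, and at most $n^{1/2}$ calls for every budget.

## 8 Conclusion

Once the nominal costs carry independent noise that is a fixed fraction of the largest deviation, exact robust optimization with budget uncertainty needs only sublinearly many nominal problems. For the worst budget, the optimal exponent is $1/3$ under Gaussian noise and $1/2$ under general bounded densities. One branch and bound algorithm, obtained by dualizing the optimality-cuts of [5], attains both exponents.

The guarantees concern Algorithm 1 and the perturbed instance. We have not analyzed the implementations in [5, 9] or tested Algorithm 1 computationally. The lower bounds concern oracle algorithms, so they leave room for faster methods on specific feasible sets.

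Two questions remain open. Our upper bounds still hold if the deviations are also perturbed within $[0,1]$, independently of the costs, but we do not know the optimal exponents in that model. We also do not know how the number of calls grows with several uncertain constraints.

## A Proof of Lemma 8

Arrange the $KB^2$ items in $B$ rows of $KB$ items. Let $q=\Pr[N(0,B)\ge B]$. The family $\mathcal F$ consists of $M=\lceil200/q\rceil$ independent random sets, each containing one item chosen uniformly and independently from every row. Note that $200\le Mq\le201$.

For $y\ge B$ and $s\ge0$, the density of $N(0,B)$ at $y+s$ is at most $e^{-s}$ times its density at $y$. Hence $\Pr[N(0,B)\ge B+s]\le e^{-s}q$, and a union bound gives the second inequality of the lemma.

For the first inequality, we use the second moment method. A standard normal variable $G$ satisfies $\Pr[G\ge y]\ge e^{-y^2/2}/(2y\sqrt{2\pi})$ for $y\ge1$. With $y=\sqrt B$, this gives

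$$
q^2\ge\frac{e^{-B}}{8\pi B}. \tag{11}
$$

Consider two fixed sets $A,A'$ of size $B$ with $|A\cap A'|=j$. Let $Y=g(A)$, $Y'=g(A')$, and $q_j=\Pr[Y\ge B,\ Y'\ge B]$. Then $q_0=q^2$.

For $j\ge1$, reweight the distribution by $e^{Y+Y'}/\mathbb E[e^{Y+Y'}]=e^{Y+Y'-B-j}$, and denote the new expectation by $\tilde{\mathbb E}$. The pair $(Y,Y')$ remains Gaussian with variances $B$ and covariance $j$, and

$$
q_j=e^{j-B}\ \tilde{\mathbb E}\big[e^{-(Y-B)-(Y'-B)}\,\mathbf 1\{Y\ge B,\ Y'\ge B\}\big].
$$

The last expectation is at most $1$. If $j\le B/2$, it is also at most the maximum of the joint density, which is $1/(2\pi\sqrt{B^2-j^2})\le1/B$. Hence it is at most $2j/B$ for every $j\ge1$. Using (11) and $je^j\le e^{2j}-1$, we obtain

$$
q_j\le q^2\big(1+16\pi(e^{2j}-1)\big)\qquad\text{for all }j\ge0 .
$$

For two independently drawn sets, $j$ is binomial with parameters $B$ and $1/(KB)$. Thus

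$$
\mathbb E[e^{2j}]=\Big(1+\frac{e^2-1}{KB}\Big)^B\le e^{7/K}.
$$

For $K=20000$, it follows that $\mathbb E[q_j]\le1.02\,q^2$.

Let $N$ be the number of the $M$ draws with $g(A)\ge B$. Then $\mathbb E[N]=Mq$ and $\operatorname{Var}[N]\le Mq+0.02\,(Mq)^2$. Chebyshev's inequality gives

$$
\Pr[Z<B]=\Pr[N=0]\le\frac1{200}+\frac1{50}=\frac1{40}. \qquad\square
$$
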